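# Spatial Queues with Shortest-Queue Routing: The Overload Transition and Its Dependence on Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We place $N$ identical exponential servers uniformly at random in $[0,1]^d$. Poisson customers appear at uniform locations and join the shortest queue within a range that holds $k$ servers on average. We study the limiting fraction of overloaded servers as a function of the load $\rho$. For $d\ge3$ and every sufficiently large fixed $k$, this fraction jumps from nearly $0$ to nearly $1$ at a single load. For $d=2$ and every $k$, it is continuous on $\rho>1/k$, and for large $k$ its rise occupies a window of width $\exp(-\Theta(k^{2/3}))$. For $d=1$ the window has width of order $1/k$, and we find its limiting profile as $k\to\infty$.

## 1 Introduction

When servers are scattered in space and customers travel only a short distance, some servers may be overloaded even though the total capacity suffices. Drivers looking for a charging station are an example. A district with few stations passes its surplus demand to the adjacent districts, which pass on part of theirs. It is natural to ask whether, as demand grows, overload spreads district by district or reaches the whole network at once.

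Vinay Kumar and Leskelä [1] proposed the fraction of overloaded servers as a performance measure for such networks. In their model a customer shifts to one of $k$ nearest neighbours with a fixed probability, so overload is decided by an in-degree. They ask what happens when customers respond to queue lengths, how the overloaded servers are arranged, and how the ambient space matters.

We answer these questions for shortest-queue routing, with two changes to their setting. First, customers appear uniformly in space, as in [2]. If every server had its own subcritical stream and were allowed to keep it, shortest-queue routing would overload nobody. Second, the available servers are determined by distance rather than by rank, so $k$ is their mean number. We find that overload arrives continuously in the plane, but abruptly in three or more dimensions when $k$ is large.

Earlier work on shortest-queue routing under compatibility constraints gives criteria for all queues to be stable [3], mean-field limits for growing degrees [4], and occupancy bounds for limited connectivity [5]. Fluid limits in overload are described by convex programs [6], and our Proposition 3.1 is a statement of that familiar kind. Minimax matching theorems [7, 8] give the range needed to balance *all* servers, which requires $k\to\infty$ with $N$. Spatial matching with bounded mean degree is studied in [9], where the question is how to allocate the ranges.

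The closest work in load balancing is that of Hajek [10]. He proved uniqueness of balanced loads on rectangular lattices, studied their distribution on trees, and related long-range influence to infinite sets of equally loaded nodes. A jump in the overloaded fraction is an atom of the balanced load distribution. To our knowledge, its existence for $d\ge3$, its absence in the plane, and the planar window have not been established for randomly placed servers.

Our proofs view the overloaded set as the ground state of a two-phase system in a random field. The role of dimension two in such systems was predicted by Imry and Ma [11] and proved for the Ising model in [12, 13, 14]. See [15] for lattice Widom–Rowlinson models. The short argument of Ding and Zhuang [16] for $d\ge3$, and its extension [17], use a symmetry between the phases. Our model has no such symmetry. We therefore locate the critical load scale by scale, in the spirit of Pirogov–Sinai theory [18], and close the induction with a concentration inequality. In the plane we adapt the polygon construction of Ding and Wirth [19].

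Section 2 states the model and results. Section 3 turns the queueing problem into a geometric one. Sections 4, 5 and 6 treat $d\ge3$, $d=2$ and $d=1$, and Section 7 lists open questions.

## 2 System model and main results

### 2.1 Model description

The server locations $X_1,\dots,X_N$ are independent and uniform in $[0,1]^d$. Each server has an unlimited buffer and exponential service times of rate $\mu$. Customers arrive as a Poisson process of rate $\lambda N$, at independent uniform locations. The *load* is $\rho=\lambda/\mu$.

Fix a real number $k>0$ and define the *range* $r_N$ by $N\omega_dr_N^d=k$, where $\omega_d$ is the volume of the unit ball.

**Definition 2.1.** Under the *local shortest-queue strategy*, a customer joins a shortest queue among the servers at distance less than $r_N$, breaking ties uniformly. A customer with no server in range leaves.

**Definition 2.2.** Server $i$ is *overloaded* if its queue length satisfies $\lim_{t\to\infty}Q_i(t)/t>0$. The fraction of overloaded servers is $\mathcal O_N$.

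By Proposition 3.1, this limit exists and is determined by the server locations. As in [1], overload means that customers join at a long-run rate exceeding $\mu$.

**Proposition 2.1.** *For all $d\ge1$ and $k>0$ there is a nondecreasing left-continuous function $\mathcal O=\mathcal O_{d,k}:(0,\infty)\to[0,1]$, vanishing on $(0,1/k]$, such that $\mathcal O_N\to\mathcal O(\rho)$ almost surely at each continuity point $\rho$.*

### 2.2 Main result for three or more dimensions

Let $Z_N$ be the set of non-overloaded servers, and let $U_N$ be the set of locations with no member of $Z_N$ in range. The components of the open $r_N$-neighbourhoods of $U_N$ and $Z_N$ are called *overloaded clusters* and *non-overloaded clusters*, respectively. Each server lies in a cluster of its own kind.

**Theorem 2.2.** *Let $d\ge3$. There are constants $k_0,c,C>0$, depending only on $d$, such that for every $k\ge k_0$ there is a load $\rho_c$ with $|\rho_c-1|\le e^{-k^c}$ and the following properties.*

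*(i) We have $\mathcal O(\rho)\le e^{-k^c}$ for all $\rho<\rho_c$, and $\mathcal O(\rho)\ge1-e^{-k^c}$ for all $\rho>\rho_c$.*

*(ii) Let $\rho<\rho_c$ be a continuity point of $\mathcal O$, and let $R\ge1$. The probability that a uniformly chosen location lies in an overloaded cluster of diameter exceeding $Rr_N$ has upper limit at most $Ce^{-R^c}$ as $N\to\infty$. At continuity points $\rho>\rho_c$, the same holds for non-overloaded clusters.*

### 2.3 Main results for one and two dimensions

**Theorem 2.3.** *Let $d=2$.*

*(i) For every $k>0$, the function $\mathcal O$ is continuous on $(1/k,\infty)$.*

*(ii) There is $c>0$ such that $\mathcal O(1-e^{-ck^{2/3}})\to0$ and $\mathcal O(1+e^{-ck^{2/3}})\to1$ as $k\to\infty$.*

*(iii) For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all sufficiently large $k$,*
$$\sup_{\rho>0}\Big[\mathcal O\big(\rho+e^{-C_\varepsilon k^{2/3}}\big)-\mathcal O(\rho)\Big]\le\varepsilon .$$

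**Theorem 2.4.** *Let $d=1$. For every real $y$,*
$$\lim_{k\to\infty}\mathcal O(1+y/k)=\frac12\Big(1+\coth y-\frac{y}{\sinh^2y}\Big),$$
*where the right side is read as $1/2$ at $y=0$.*

## 3 Balanced loads and separated pairs

Rescale space so that the range is $1$. The servers then have density $\kappa=k/\omega_d$ in the cube $D_L=[0,L)^d$, where $\kappa L^d=N$. Write $\Pi$ for the set of servers, and put $\nu(A)=\#(\Pi\cap A)/\kappa$.

Let $|A|$ denote volume and $B(W)$ the open $1$-neighbourhood of $W$. Put $A^\circ=\{x:B(x)\subseteq A\}$ and $\partial A=A\setminus A^\circ$. The constants $c,C>0$ depend only on $d$ and may change from line to line.

### 3.1 The overloaded set

A pair $(U,Z)$ of Borel subsets of $\mathbb R^d$ is *separated* if $|u-z|\ge1$ for all $u\in U$ and $z\in Z$. Its value in a bounded set $A$ is
$$V_A(U,Z)=\rho|U\cap A|+\nu(Z\cap A).$$
Let $M(A)$ be the maximal value of a separated pair. Let $M^+(A)$ be the maximum subject to $U\supseteq A^c$, and $M^-(A)$ the maximum subject to $Z\supseteq A^c$. The maxima are attained, since there are finitely many choices of $Z\cap\Pi\cap A$.

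Removing $\partial A$ from one member of an optimal pair shows that
$$0\le M(A)-M^+(A)\le\nu(\partial A),\qquad 0\le M(A)-M^-(A)\le\rho|\partial A|. \tag{1}$$
We write $G(A)=M^+(A)-M^-(A)$.

**Proposition 3.1.** *For fixed server locations and any initial state, $Q(t)/t$ converges almost surely to a vector $v$ that does not depend on the initial state. With $Z=\{X_i:v_i=0\}$, the pair $(B(Z)^c,Z)$ is optimal for $M(D_L)$.*

*Proof.* Let $\mathcal K$ be the polytope of arrival rate vectors obtained by splitting the traffic at each location among the servers in range. Let $a^*$ be its point of least Euclidean norm. A routing that achieves $a^*$ uses, at almost every location, only the servers in range with least $a_i^*$. Otherwise a small transfer would decrease the norm.

Put $v_i=(a_i^*-\mu)^+$ and $s^*=a^*-v$. Since $v_i$ is a nondecreasing function of $a_i^*$, the point $a^*$ minimises $\langle v,\cdot\rangle$ on $\mathcal K$.

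In state $Q$, the arrival rate vector $a(Q)$ minimises $\langle Q,\cdot\rangle$ on $\mathcal K$. The service rates are $s_i(Q)=\mu\mathbf 1\{Q_i>0\}$. Hence
$$\langle Q-tv,\,a(Q)-a^*\rangle\le0,\qquad \langle Q-tv,\,s(Q)-s^*\rangle\ge0 .$$
Dynkin's formula gives $\mathbb E|Q(t)-tv|^2\le|Q(0)|^2+N(\lambda+\mu)t$. Thus $Q(t)/t\to v$ almost surely along $t=n^2$. There are $o(n^2)$ jumps between consecutive squares, so the full limit follows.

Let $U_0$ be the part of $D_L$ with no server in range. For a separated pair $(U',Z')$, all traffic from $U'\setminus U_0$ goes to servers outside $Z'$. Therefore
$$\mu\kappa V_{D_L}(U',Z')\le\lambda\kappa|U_0|+\mu N+\sum_{X_i\notin Z'}(a_i^*-\mu)\le\lambda\kappa|U_0|+\mu N+\sum_iv_i .$$
Equality holds for $(B(Z)^c,Z)$, because the routing for $a^*$ sends all traffic from $B(Z)$ to $Z$. ∎

From now on, $\Pi$ is a Poisson process of intensity $\kappa$ on $\mathbb R^d$ unless we refer to the $N$-server system.

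*Proof of Proposition 2.1.* The set function $M$ is subadditive, so
$$\Phi(\rho):=\lim_{L\to\infty}L^{-d}\,\mathbb EM(D_L)=\inf_{L>0}L^{-d}\,\mathbb EM(D_L)$$
exists. It is convex and $1$-Lipschitz, and $\Phi(\rho)\ge\max(1,\rho)$.

Adding a server increases $M$ by at most $1/\kappa$. Comparing the Poisson process with $N$ uniform points and using the bounded differences inequality, we get $L^{-d}M(D_L)\to\Phi(\rho)$. The convergence is almost sure in the $N$-server system and in $L^1$ for the Poisson process. By (1), the latter also holds for $M^\pm$.

For an optimal pair, $|U\cap D_L|$ is a subgradient in $\rho$ of the optimal value. Hence, wherever $\Phi$ is differentiable, optimal pairs satisfy
$$L^{-d}|U\cap D_L|\to\Phi'(\rho),\qquad L^{-d}\nu(Z\cap D_L)\to\Phi(\rho)-\rho\Phi'(\rho) \tag{2}$$
in the same senses. Using the left derivative, define
$$\mathcal O(\rho)=1-\Phi(\rho)+\rho\Phi'(\rho). \tag{3}$$
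Then $d\mathcal O=\rho\,d\Phi'$. So $\mathcal O$ is nondecreasing, and it is continuous exactly where $\Phi$ is differentiable. Proposition 3.1 and (2) give the convergence of $\mathcal O_N$. Finally, $a_i^*\le\lambda k$, so no server is overloaded when $\rho\le1/k$. ∎

### 3.2 Monotonicity

Write $\nabla_xF=F(\Pi\cup\{x\})-F(\Pi)$ and $A_\ell=[-\ell,\ell]^d$.

**Lemma 3.2.** *Let $x\in A\subseteq A'$, with $A'$ bounded.*

*(i) We have $0\le\nabla_xM^+(A)\le\nabla_xM^+(A')\le\nabla_xM^-(A')\le\nabla_xM^-(A)\le1/\kappa$.*

*(ii) Among the sets $Z\cap\Pi\cap A$ of optimal pairs, there is a smallest one $\zeta^+(A)$ for $M^+(A)$ and a largest one $\zeta^-(A)$ for $M^-(A)$. If $(U,Z)$ is optimal for $M^+(A')$, $M(A')$ or $M^-(A')$, then*
$$\zeta^+(A)\subseteq Z\cap\Pi\cap A\subseteq\zeta^-(A).$$

*Proof.* The join $(U\cup U',Z\cap Z')$ and the meet $(U\cap U',Z\cup Z')$ of two separated pairs are separated. Their total value equals that of the original two pairs.

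List the five problems in the order $M^+(A)$, $M^+(A')$, $M(A')$, $M^-(A')$, $M^-(A)$. We may use $V_{A'}$ as the objective in all of them, since this only adds constants unaffected by a server at $x$. Given feasible pairs for two of the problems, their join is feasible for the earlier one and their meet for the later one. Joins and meets of optimal pairs are therefore optimal, which gives (ii).

For (i), take an optimal pair for the earlier problem with the extra server, and one for the later problem without it. Evaluate their join without the extra server and their meet with it. The total value does not decrease, which gives the inequality between the two increments. ∎

### 3.3 The cost of an interface

Identify $x\in\mathbb Z^d$ with the *cell* $x+[0,1)^d$, and a set of cells with its union. Distances between cells are in the supremum norm, and cells at distance $1$ are adjacent. For a function $w$ on cells, $w(\Gamma)$ denotes its sum over $\Gamma$. Divide each cell into cubic *tiles* of side $1/(4d)$, and put
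$$\eta(x)=\sum_{\text{tiles }\tau\subseteq x}\big|\nu(\tau)-\rho|\tau|\big| .$$

A pair is *saturated* if $U=B(Z)^c$ and $Z=B(U)^c$. Every separated pair can be enlarged to a saturated one. Given a saturated pair, call a cell *plus* if it lies in $U$, *minus* if it lies in $Z$, and *mixed* otherwise. A plus cell is never adjacent to a minus cell.

**Lemma 3.3.** *There is $c_0=c_0(d)>0$ such that, for $\rho\ge1/2$, any saturated pair and any finite component $\Gamma$ of its mixed cells satisfy*
$$V_\Gamma(U,Z)\le\min\{\rho|\Gamma|,\nu(\Gamma)\}-c_0|\Gamma|+\eta(\Gamma).$$

*Proof.* A mixed cell contains a point outside $U\cup Z$. The distances from this point to $U$ and to $Z$ are less than $1$, and their sum is at least $1$. Suppose the distance to $U$ is at least $1/2$; the other case is symmetric. Move straight towards $U$ until the distance equals $1/2$. The tile at the new position misses both $U$ and $Z$. It lies in the original cell or an adjacent one, and hence in the same mixed component.

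Thus at least $3^{-d}|\Gamma|$ tiles of $\Gamma$ contribute nothing to the value. No tile meets both $U$ and $Z$, so every tile contributes at most
$$\max\{\rho|\tau|,\nu(\tau)\}=\min\{\rho|\tau|,\nu(\tau)\}+\big|\nu(\tau)-\rho|\tau|\big|.$$
This bound is at least $|\tau|/2$. Summing over tiles proves the lemma. ∎

## 4 Proof for three or more dimensions

Throughout this section $d\ge3$, $\kappa\ge1$ and $\rho\in[1/2,2]$. We look for a load at which each boundary condition imposes its own phase on most of the domain.

### 4.1 Islands

Let $(\alpha,\beta)=(\rho\,\mathrm{Leb},\nu)$ for the minus sign and $(\alpha,\beta)=(\nu,\rho\,\mathrm{Leb})$ for the plus sign. Define
$$F^\pm(A)=\max_{W\subseteq A^\circ}\{\alpha(W)-\beta(B(W))\}.$$
Then $M^-(A)=\nu(A)+F^-(A)$ and $M^+(A)=\rho|A|+F^+(A)$.

Fix a sign. The objective is supermodular in $W$, so countable unions of maximisers are maximisers. Let $H(A)$ be the union of the open sets $B(W)$ over all maximisers. Countably many of them suffice, so $H(A)^\circ$ is the largest maximiser. Together with $H(A)^c$ it forms a saturated optimal pair.

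The components of $H(A)$ are the *islands* of $A$. The *span* of an island is the diameter of the set of cells it meets.

For $A'\subseteq A$, supermodularity gives $H(A')\subseteq H(A)$. The problem for $A'$ therefore splits over the islands $K$ of $A$:
$$F(A')=\sum_KF(A'\cap K).$$
For a cell $x$, put $\Delta_x(A)=F(A)-F(A\setminus x)$. We obtain three facts.

- **Fact 1.** Each island of $A'$ lies in an island of $A$.
- **Fact 2.** An island of $A$ contained in $A'$ is an island of $A'$.
- **Fact 3.** If $A'$ contains all islands of $A$ meeting $x$, then $\Delta_x(A')=\Delta_x(A)$.

Let $\Lambda_j(x)$ consist of the cells at distance less than $2^j$ from $x$, and write $\Lambda_j=\Lambda_j(0)$. Call $x$ *$j$-bad* if $\Lambda_{j+1}(x)$ has an island, of either sign, with span at least $2^j$. Let $p_j=p_j(\rho)$ be the probability of this event.

Deleting $\Lambda_1(x)$ from a maximiser shows that
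$$0\le\Delta_x^\pm(A)\le b(x):=2\cdot3^d+\nu(\Lambda_1(x)).$$
Let $\mathbb H_x$ consist of $x$ and all lexicographically earlier cells. For a set of cells $A\ni x$, define
$$e_j(x;A)=(\Delta_x^+-\Delta_x^-)\big(A\cap\mathbb H_x\cap\Lambda_j(x)\big),\qquad \psi_j(x;A)=e_{j+1}(x;A)-e_j(x;A).$$
Write $\psi_j(x)=\psi_j(x;\mathbb Z^d)$. A single cell contains no unit ball, so $e_0=0$. By Facts 1 and 3,
$$|\psi_j(x;A)|\le u_j(x):=2b(x)\mathbf 1\{x\text{ is }j\text{-bad}\}. \tag{4}$$
The function
$$g_n(\rho)=\rho-1+\sum_{j<n}\mathbb E\psi_j(0)$$
is continuous in $\rho$, and the Cauchy–Schwarz inequality gives
$$|g_{n+1}-g_n|\le Cp_n^{1/2}. \tag{5}$$

Call a finite set of cells $I$ *$n$-tame* if all its islands have span less than $2^n$. For any finite $I$, telescoping gives $F^\pm(I)=\sum_{x\in I}\Delta_x^\pm(I\cap\mathbb H_x)$. If $I$ is $n$-tame, Facts 1 and 3 turn this into
$$G(I)=g_n|I|+\sum_{x\in I}(1-\nu(x))+\sum_{j<n}\sum_{x\in I}\big(\psi_j(x)-\mathbb E\psi_j(x)\big)+\sum_{j<n}\sum_{x\in I}\big(\psi_j(x;I)-\psi_j(x)\big). \tag{6}$$

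### 4.2 Contours

A *contour* is a pair $(\Gamma,I)$ of finite sets of cells, where $\Gamma$ is connected and contains every cell outside $I$ that is adjacent to $I$. Its *score* is
$$\frac{|G(I)|+\eta(\Gamma)}{|\Gamma|}.$$
It is an *$n$-contour* if $\Gamma\cup I\subseteq\Lambda_{n+1}$ and $|\Gamma|\ge2^n$.

We use a standard topological fact [20]. If a finite set of cells and its complement are both connected, then the cells of either set that are adjacent to the other form a connected set.

**Lemma 4.1.** *If $0$ is $n$-bad, then some $n$-contour $(\Gamma,I)$ with $n$-tame $I$ has score at least $c_0$.*

*Proof.* Choose a minimal set of cells $A\subseteq\Lambda_{n+1}$ that has connected complement and is not $n$-tame. Suppose that a large island occurs for the minus sign. The other case follows by exchanging the roles of the two sets and the two measures. Let $(U,Z)=(H(A)^\circ,H(A)^c)$.

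The cells meeting the island lie in one component of the non-minus cells. Consider the cells of this component that are adjacent to the infinite component of its complement. They form a connected set of diameter at least $2^n$. Each is adjacent to a minus cell and is therefore mixed. Let $\Gamma\subseteq A$ be the component of mixed cells containing them.

In each component of $\Gamma^c$, the cells adjacent to $\Gamma$ are connected and not mixed. They thus share a sign, which is minus for the infinite component. Let $I$ be the union of the components whose sign is plus. Then $I^c$ is connected. Since $A^c$ is connected, $I\subseteq A\setminus\Gamma$. By minimality, $I$ is $n$-tame.

On $\Gamma\cup I$, replace $(U,Z)$ by an optimal pair for $M^-(I)$. The resulting pair is separated, since $U\setminus(\Gamma\cup I)$ meets no cell adjacent to $\Gamma\cup I$. Also $V_I(U,Z)\le M^+(I)$, since $Z\cap I$ meets no cell adjacent to $I^c$. Optimality of $(U,Z)$ gives
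$$V_\Gamma(U,Z)+M^+(I)\ge\nu(\Gamma)+M^-(I).$$
Lemma 3.3 now gives $G(I)+\eta(\Gamma)\ge c_0|\Gamma|$. ∎

A random field $w$ on cells has *dependence radius* $\ell\ge1$ if $w(x)$ depends only on the servers in cells within distance $\ell$ of $x$. Put $q=4d^2$ and
$$\|w\|_*=\sup\Big\{\frac1{|\Gamma|}\sum_{x\in\Gamma}|w(x)|:\ \Gamma\ni0\text{ finite and connected}\Big\}.$$
The first part of the next lemma is a greedy lattice animal estimate of the kind found in [21].

**Lemma 4.2.** *Suppose $w$ has dependence radius $\ell$ and $\|w(x)\|_{L^q}\le\sigma$ for all $x$.*

*(i) We have $\mathbb E\|w\|_*\le C\ell^{1/4}\sigma$.*

*(ii) If $w$ is centred, then $\mathbb E\sup|w(I)|/|\Gamma|\le C\ell^d\sigma$, where the supremum is over contours with $0\in\Gamma$.*

*Proof.* (i) First let $\xi$ be a field of independent indicators with means at most $p$, and let $0<\theta\le1$. If $\|\xi\|_*>\theta$, some connected $\Gamma\ni0$ contains $t>\theta|\Gamma|$ marked cells. A walk around a spanning tree lists them as distinct cells $x_1,\dots,x_t$ with
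$$\sum_{i=1}^t\|x_i-x_{i-1}\|_\infty\le2t/\theta,\qquad x_0=0.$$
The number of such lists is at most $e^{2t}(\sum_ye^{-\theta\|y\|_\infty})^t\le(C\theta^{-d})^t$. Summing over $t\ge1$ gives $\mathbb P(\|\xi\|_*>\theta)\le Cp\theta^{-d}$, and hence $\mathbb E\|\xi\|_*\le Cp^{1/d}$.

Apply this to $\mathbf 1\{|w|>s\}$ on each residue class modulo $3\ell$. We get
$$\mathbb E\|w\|_*\le\int_0^\infty\min\{1,C\ell^d(\sigma/s)^{4d}\}\,ds\le C\ell^{1/4}\sigma .$$

(ii) The Marcinkiewicz–Zygmund inequality, applied on the same residue classes, gives $\|w(S)\|_{L^q}\le C\sigma\ell^{d/2}|S|^{1/2}$ for any set of cells $S$.

For a dyadic cube $S$, put $\theta_S=|I\cap S|/|S|$. The sum of $\theta_Sw(S)$ over the dyadic cubes of side $2^m$ equals $w(I)$ when $m=0$. By the moment bound, it tends to zero almost surely as $m\to\infty$. If $S$ has side $2^m$ and $S'$ is one of its children, the isoperimetric inequality in a cube gives
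$$|\theta_{S'}-\theta_S|\le2^d\min(\theta_S,1-\theta_S)\le C2^{-m(d-1)}|\Gamma\cap S|.$$
Telescoping in $m$ yields $|w(I)|\le C\sum_{m\ge1}w_m(\Gamma)$. Here
$$w_m(x)=2^{-m(d-1)}\sum_{S'}|w(S')|,$$
and the sum is over the children of the dyadic cube of side $2^m$ containing $x$. The field $w_m$ has dependence radius $\ell+2^m$, so (i) gives
$$\mathbb E\|w_m\|_*\le C\sigma\ell^d\,2^{m/4-m(d-2)/2}.$$
This is summable because $d\ge3$. ∎

### 4.3 Induction over scales

Set
$$n_0=\Big\lfloor\frac{\log_2\kappa}{4d}\Big\rfloor,\qquad \gamma_n=2^{-(d+1)n},\qquad \varepsilon_n=\exp\big(-2^{\max(n,n_0)/8}\big).$$

**Lemma 4.3.** *The following hold for all sufficiently large $\kappa$ and all $\rho$ with $|\rho-1|\le2\gamma_{n_0}$.*

*(i) We have $p_j\le\varepsilon_j$ for $j<n_0$.*

*(ii) If $n\ge n_0$, $|g_n|\le\gamma_n$, and $p_j\le\varepsilon_j$ for all $j<n$, then $p_n\le\varepsilon_n$.*

*Proof.* (i) The box $\Lambda_{n_0}$ has $t_0\le C2^{dn_0}\le C\kappa^{1/4}$ tiles. Put $\delta=1/(4t_0)$, so that $|\rho-1|\le\delta$ for large $\kappa$. Outside an event of probability at most $2t_0e^{-c\sqrt\kappa}\le\varepsilon_{n_0}$, all these tiles satisfy $|\nu(\tau)/|\tau|-1|\le\delta$.

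If $W\subseteq\Lambda_{n_0}^\circ$ meets $t\ge1$ tiles, then $B(W)$ contains them and at least one more. The objective at $W$ is therefore at most
$$\big(t(1+\delta)-(t+1)(1-\delta)\big)|\tau|<0.$$
So $\Lambda_{n_0}$ has no islands, and Fact 1 gives (i).

(ii) We first bound all scores with probability at least $3/4$, and then improve the probability.

Let $X$ be the largest score of an $n$-contour with $n$-tame $I$. Every line of cells parallel to an axis that meets $I$ also meets $\Gamma$. Hence $|I|\le2^{n+2}|\Gamma|$, and the Loomis–Whitney inequality gives $|I|\le|\Gamma|^{d/(d-1)}$. Joining $\Gamma$ to the origin at most triples its size, so Lemma 4.2 applies to $n$-contours.

In the last sum of (6), a term vanishes unless $\Lambda_{j+1}(x)$ meets $\Gamma$. The absolute value of that sum is thus at most
$$2\sum_{j<n}\sum_{y\in\Gamma}u_j(\Lambda_{j+1}(y)).$$
Note that $\|u_j(x)\|_{L^q}\le Cp_j^{1/(2q)}$. Apply Lemma 4.2(i) to this bound and to $\eta$, and Lemma 4.2(ii) to the centred sums in (6). This gives
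$$\mathbb EX\le C\Big(2^n\gamma_n+\kappa^{-1/2}+|\rho-1|+\sum_{j\ge0}2^{(d+1)j}\varepsilon_j^{1/(2q)}\Big).$$
The right side tends to zero as $\kappa\to\infty$, uniformly in $n\ge n_0$. So $X\le c_0/2$ with probability at least $3/4$.

On this event, $0$ is not $n$-bad by Lemma 4.1. Every subset of $\Lambda_{n+1}$ is then $n$-tame by Fact 1. Consequently *all* $n$-contours have score at most $c_0/2$.

We now use the following consequence of Talagrand's convex distance inequality [22]. Let $\mathcal A,\mathcal B$ be events in a product space. Suppose that each point of $\mathcal B$ has a set of at most $v$ coordinates in which it differs from every point of $\mathcal A$ in at least $h$ places. Then
$$\mathbb P(\mathcal A)\,\mathbb P(\mathcal B)\le e^{-h^2/(4v)}.$$

Take as coordinates the server configurations in the cells of $\Lambda_{n+1}$. Put $T=2^{n/8}$, and let $\mathcal T$ be the event that $\nu(x)\le T$ for all these cells. Then $\mathbb P(\mathcal T^c)\le C2^{dn}e^{-\kappa T}$.

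Let $\mathcal A$ be the part of $\mathcal T$ on which all $n$-contours have score at most $c_0/2$, so that $\mathbb P(\mathcal A)\ge1/2$. Let $\mathcal B_m$ be the part of $\mathcal T$ on which some $n$-contour with $|\Gamma|=m$ has score at least $c_0$.

For such a contour, $|G(I)|+\eta(\Gamma)$ depends on at most $2m^{3/2}$ coordinates. Within $\mathcal T$, changing one coordinate changes it by at most $4T$. We may therefore take $h=c_0m/(8T)$. Since $m\ge2^n$,
$$\mathbb P(\mathcal B_m)\le2\exp(-cm^{1/2}/T^2)\le2\exp(-cm^{1/4}).$$
Lemma 4.1 gives
$$p_n\le C2^{dn}e^{-\kappa2^{n/8}}+\sum_{m\ge2^n}2e^{-cm^{1/4}}\le\varepsilon_n$$
for large $\kappa$. ∎

### 4.4 The critical load

*Proof of Theorem 2.2(i).* We construct nested compact intervals $J_n\subseteq[1-2\gamma_{n_0},1+2\gamma_{n_0}]$, for $n\ge n_0$, with two properties:

- On $J_n$ we have $|g_n|\le\gamma_n$ and $p_j\le\varepsilon_j$ for all $j<n$.
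- The function $g_n$ equals $-\gamma_n$ at the left endpoint and $\gamma_n$ at the right endpoint.

By Lemma 4.3(i) and (5), we have $|g_{n_0}-(\rho-1)|\le\gamma_{n_0}$ on the starting interval. Continuity of $g_{n_0}$ gives $J_{n_0}$.

Given $J_n$, Lemma 4.3(ii) shows that $p_n\le\varepsilon_n$ on it. Hence $|g_{n+1}-g_n|\le C\varepsilon_n^{1/2}\le\gamma_{n+1}$ there. So $g_{n+1}\le-\gamma_{n+1}$ at the left endpoint and $g_{n+1}\ge\gamma_{n+1}$ at the right endpoint. Continuity gives $J_{n+1}$.

Choose $\rho_c\in\bigcap_nJ_n$. At this load, $p_j\le\varepsilon_j$ for all $j$ and $g_n\to0$. By (5),
$$|\rho_c-1|\le C\sum_j\varepsilon_j^{1/2}\le e^{-k^c}.$$

Suppose that $x$ is not $j$-bad for any $j\ge j_0$. Take an island meeting $x$ of any bounded set. By Fact 1, it lies in an island of $\Lambda_j(x)$ for some large $j$. Applying Fact 2 repeatedly shows that it lies in $\Lambda_{j_0}(x)$. Thus, at $\rho_c$ and for every bounded $A$,
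$$\mathbb P\big(\text{an island of }A\text{ meets }x\text{ and leaves }\Lambda_{j_0}(x)\big)\le\sum_{j\ge j_0}\varepsilon_j. \tag{7}$$

No island fits in one cell. Taking $j_0=0$, we see that islands cover an expected fraction at most $\varepsilon:=\sum_j\varepsilon_j$ of $D_L$. Hence $M^-(D_L)$ has an optimal pair with $\mathbb E|U\cap D_L|\le\varepsilon L^d$, and $M^+(D_L)$ has one with $\mathbb E|U\cap D_L|\ge(1-\varepsilon)L^d$.

These volumes are subgradients, and both normalised optimal values converge to $\Phi$. Therefore $\Phi'(\rho_c-)\le\varepsilon$ and $\Phi'(\rho_c+)\ge1-\varepsilon$. By (3), the jump of $\mathcal O$ at $\rho_c$ is at least $\rho_c(1-2\varepsilon)$. Since $\mathcal O$ is nondecreasing with values in $[0,1]$, the claim follows after decreasing $c$. ∎

*Proof of Theorem 2.2(ii).* Let $\rho<\rho_c$ be a continuity point. In the $N$-server system, let $y$ be the chosen location and put $A=y+A_\ell$. With probability tending to one, $A\subseteq D_L$, and then $Z_N\cap A\subseteq\zeta^-(A)$ by Lemma 3.2.

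As $N\to\infty$, the servers in $A$, seen from $y$, converge in total variation to a Poisson process. For that process, the probability that an added server at a fixed point belongs to $\zeta^-(A_\ell)$ decreases with $\ell$. By Lemma 3.2, translation invariance and (2), its limit is at most $1-\mathcal O(\rho)$.

This is also the limiting fraction of servers in $Z_N$. So the expected number of servers of $\zeta^-(A)\setminus Z_N$ within distance $R+3$ of $y$ tends to zero as $N\to\infty$ and then $\ell\to\infty$.

When there are no such servers, $U_N$ agrees within distance $R+2$ of $y$ with a maximiser for $F^-(A)$. By supermodularity, this maximiser lies in the largest maximiser at the higher load $\rho_c$. An overloaded cluster through $y$ of diameter exceeding $R$ therefore gives an island at $\rho_c$, through $y$, of diameter at least $R/2$. Now apply (7) with $2^{j_0}$ of order $R$.

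For $\rho>\rho_c$, use $\zeta^+(A)\subseteq Z_N$ and the plus islands in the same way. ∎

## 5 Proofs for two dimensions

### 5.1 Decay of the boundary influence

Put $\delta_x(A)=-\kappa\nabla_xG(A)$. By Lemma 3.2, this lies in $[0,1]$ and decreases as $A\ni x$ grows. It vanishes for $x\notin A$. Define $m(\ell)=\mathbb E\delta_0(A_\ell)$.

The following proof adapts the construction of Ding and Wirth [19]. We centre $G$ to compensate for the lack of symmetry.

**Proposition 5.1.** *For $d=2$, all $\rho,\kappa>0$, and all integers $n\ge1$ with $\kappa2^n\ge1$,*
$$m(8^n)^2\le C(1+\rho)\sqrt\kappa\,n^{-3/4}.$$

*Proof.* Put $\ell=8^n$, $s=n^{-1/2}$ and $m=m(\ell)$. For $j=0,\dots,n-1$, partition $(0,\ell)$ into $4^j$ equal intervals. Attach to each interval $J$ the tent function $t_J(x)=s\,\mathrm{dist}(x,J^c)$.

Starting from $f=0$, we visit these intervals one at a time, longest first, and decide whether to add $t_J$ to $f$. The current domain is
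$$A(f)=\{(x_1,x_2):0<x_1<\ell,\ f(x_1)<x_2<\ell\}.$$
We always have $f\le2\ell/3$. The derivatives of the tents are orthogonal, so $\int f'^2\le ns^2\ell=\ell$. The graph of $f$ thus has length at most $\sqrt2\ell$, and $|\partial A(f)|\le C\ell$.

For deterministic $A$, let $\bar G(A)=G(A)-\mathbb EG(A)$. By (1), every possible domain satisfies
$$\bar G(A(f))\le C(1+\rho)\ell. \tag{8}$$

*One step.* Fix $f$ and $J$, and for now let $\Pi$ have its unconditioned law. Put $A=A(f)$, $A'=A(f+t_J)$ and $Y=\bar G(A')-\bar G(A)$. Then
$$\kappa\nabla_xY=\delta_x(A)-\delta_x(A').$$
So $Y$ is nonincreasing in the servers in $A'$, nondecreasing in those in $A\setminus A'$, and independent of those outside $A$.

Define the test region
$$T=\{x:\ x_1\text{ is in the middle half of }J,\ \ s|J|/6<x_2-f(x_1)<s|J|/4\}\subseteq A\setminus A'.$$
The number $K$ of servers in $T$ has mean $h=\kappa s|J|^2/24\ge\kappa2^n\ge1$. The function $\varphi(i)=\mathbb E[Y\mid K=i]$ has increments in $[0,1/\kappa]$, and $\mathbb E\varphi(K)=0$. Hence $\|\varphi(K)\|_2\le\sqrt h/\kappa$.

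Since $A\subseteq x+A_\ell$ for all $x\in T$, the Mecke formula gives
$$\mathbb E[(K-h)\varphi(K)]=\int_T\mathbb E\delta_x(A)\,dx\ge mh/\kappa .$$
By Hölder's inequality, the square of the left side is at most $\|K-h\|_4^2\,\|\varphi(K)\|_1\|\varphi(K)\|_2$. As $\|K-h\|_4^2\le2h$, we obtain
$$\mathbb E[\varphi(K)^+]=\tfrac12\|\varphi(K)\|_1\ge\frac{m^2\sqrt h}{4\kappa}=cm^2\sqrt{s/\kappa}\,|J|. \tag{9}$$
We add the tent if and only if $\varphi(K)>0$.

*Conditioning on earlier decisions.* The test region of a previously accepted tent lies outside $A$. The test region of a previously rejected tent, over an interval $J_0$, lies inside $A'$. This is because all later tents over $J_0$ have total height less than $s|J_0|/6$. In particular, all the test regions are disjoint.

Fix the earlier decisions. They condition only the server counts in the earlier test regions. The accepted regions do not affect $Y$. In each rejected region the count is conditioned to be at most a threshold. This stochastically removes servers from $A'$, and so can only increase $Y$. The conditional expected gain in $\bar G$ at the current step is therefore at least (9).

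Sum over all intervals and compare with (8). This gives $cm^2\kappa^{-1/2}n^{3/4}\ell\le C(1+\rho)\ell$. ∎

### 5.2 Continuity

*Proof of Theorem 2.3(i).* Fix $k$ and $\rho>1/k$, and write $\zeta_\ell^\pm=\zeta^\pm(A_\ell)$. At any load where $\Phi$ is differentiable, Lemma 3.2 and (2) give
$$\mathbb P(0\in B(\zeta^+_\ell))\le1-\Phi'\le\mathbb P(0\in B(\zeta^-_\ell))\qquad(\ell\ge1).$$
For fixed $\Pi$ and $\ell$, a server set that is optimal at a load sufficiently close to $\rho$ is also optimal at $\rho$. Approaching $\rho$ from either side and using Fatou's lemma, we get
$$\Phi'(\rho+)-\Phi'(\rho-)\le\mathbb P\big(0\in B(\zeta_\ell^-)\setminus B(\zeta_\ell^+)\big). \tag{10}$$
We will show that, near the origin, these two unions of discs have the same boundary with probability tending to one.

For a server $x\in\zeta_\ell^\pm$, let $E_\ell^\pm(x)$ be the part of its unit circle not covered by the other discs of $B(\zeta_\ell^\pm)$. For $x\notin\zeta_\ell^\pm$, let $E^\pm_\ell(x)$ be empty. Let $f_\ell^\pm(x)$ be the integral of the outward unit normal over $E_\ell^\pm(x)$.

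The set $E_\ell^\pm(x)$ is never the whole circle when $x$ is away from the boundary of $A_\ell$. If it were, removing $x$ from $\zeta_\ell^\pm$ would gain $\rho\pi-1/\kappa>0$.

Fix a disc $S$ centred at the origin, and fix $\Pi$. For large $\ell$ and $x\in S$,
$$\nabla_xM^\pm(A_\ell)=\max\Big\{0,\ \max_\zeta\big[c_\ell^\pm(\zeta)+\kappa^{-1}-\rho|B(x)\setminus B(\zeta)|\big]\Big\}. \tag{11}$$
Here $\zeta$ runs over the subsets of the servers within distance $2$ of $S$. The number $c_\ell^\pm(\zeta)$ is the change in the optimal value when the choice among those servers is forced to be $\zeta$. It is bounded in $\ell$.

After a server is added at $x$, the optimiser $\zeta_\ell^\pm$ selects a maximal term in (11). For almost every $x$, the gradient of that term is $-\rho f_\ell^\pm(x)$.

Proposition 5.1 and monotonicity give $\delta_x(A_\ell)\to0$ for almost every $(x,\Pi)$. Any sequence of values of $\ell$ tending to infinity has a subsequence along which all $c_\ell^\pm(\zeta)$ converge. The two limiting maxima in (11) then agree almost everywhere. For each $x$, the selected terms are eventually among those that are maximal in the limit.

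Two Lipschitz functions have equal gradients almost everywhere on the set where they agree. There are finitely many terms in (11), and their gradients do not depend on $\ell$. So for almost every $x$ we eventually have $f_\ell^+(x)=f_\ell^-(x)$ along the subsequence. It follows that
$$|\{x\in S:f_\ell^+(x)\ne f_\ell^-(x)\}|\to0$$
almost surely along the full sequence. By the Mecke formula, with probability tending to one, $f_\ell^+=f_\ell^-$ at every server in $S$.

The normal integral over a union of arcs is a rotation of the signed sum of their endpoints. Given their number, the points at which other unit circles cross the circle of a server have a joint density. Almost surely, no nontrivial integer combination of these points, measured from the centre, vanishes. Since whole circles are excluded, $f_\ell^+(x)=f_\ell^-(x)$ implies $E_\ell^+(x)=E_\ell^-(x)$, up to finitely many points.

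Thus, with probability tending to one, the indicators of $B(\zeta_\ell^+)$ and $B(\zeta_\ell^-)$ have the same distributional gradient in the interior of $S^\circ$. Their difference is then constant there, away from the circles. The constant is zero if $S^\circ$ contains an open set with no server in range. The probability of this last event tends to one as $S$ grows. Hence the right side of (10) tends to zero, and $\Phi$ is differentiable at $\rho$. ∎

### 5.3 The width of the window

*Proof of Theorem 2.3(ii).* We use the Leighton–Shor theorem [7]. For a perfect square $n$, with probability at least $1-C/n$, a sample of $n$ uniform points in a square of area $n$ can be matched to its unit subsquares within distance $C(\log n)^{3/4}$.

Take $n$ of order $\exp(c\kappa^{2/3})$ with $c$ small, and let $L^2=n/\kappa$. After rescaling, each server is matched to a square of area $1/\kappa$ that lies wholly within its range.

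For a separated pair, $U$ misses the squares matched to the servers of $Z$. So $M(D_L)\le L^2$ at $\rho=1$ whenever the matching exists. Otherwise $M(D_L)\le2L^2$. Passing to a Poisson number of points gives
$$\Phi(1)\le L^{-2}\mathbb EM(D_L)\le1+\epsilon,\qquad \epsilon:=Cn^{-1/2}.$$
Let $0<w<1$. Convexity and $\Phi\ge\max(1,\rho)$ imply $\Phi'(1-w)\le\epsilon/w$ and $\Phi'(1+w)\ge1-\epsilon/w$. By (3),
$$\mathcal O(1-w)\le\epsilon/w,\qquad\mathcal O(1+w)\ge1-3\epsilon/w.$$
Take $w=\sqrt\epsilon$. ∎

*Proof of Theorem 2.3(iii).* By (ii) and monotonicity, it suffices to consider continuity points $\rho_1<\rho_2$ within distance $3e^{-ck^{2/3}}$ of $1$. Below, $o(1)$ refers to $k\to\infty$ and is uniform in $\rho_1$, $\rho_2$ and $\ell$.

First take the load $\rho_2$. The increment $\nabla_xM^+(D_L)$ vanishes unless the added server belongs to the new set $\zeta^+(D_L)$. Average over $x\in D_L$ and let $L\to\infty$. Lemma 3.2, the Mecke formula and (2) give
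$$\kappa\,\mathbb E\nabla_0M^+_{\rho_2}(A_\ell)\le1-\mathcal O(\rho_2).$$

Next take the load $\rho_1$. Let $L$ be an integer and let $(U,Z)$ be a saturated optimal pair for $M^-(D_L)$. Then $\kappa\nabla_xM^-(D_L)=1$ for all $x\in Z\cap D_L$.

The value of this pair is at least $\nu(D_L)$, and a cell $x$ that is not mixed contributes at most $\nu(x)+\eta(x)$. By Lemma 3.3, there are at most $\eta(D_L)/c_0$ mixed cells. Hence $\mathbb E|D_L\setminus(U\cup Z)|=o(1)L^d$. Averaging as before gives
$$\kappa\,\mathbb E\nabla_0M^-_{\rho_1}(A_\ell)\ge1-\Phi'(\rho_1)-o(1)=1-\mathcal O(\rho_1)-o(1).$$
The last step uses (3) and $\Phi(\rho_1)=1+o(1)$.

Changing the load from $\rho_2$ to $\rho_1$ changes $\nabla_0M^+(A_\ell)$ by at most $4\ell^2(\rho_2-\rho_1)$. Therefore, with $m$ evaluated at $\rho_1$,
$$\mathcal O(\rho_2)-\mathcal O(\rho_1)\le m(\ell)+4\kappa\ell^2(\rho_2-\rho_1)+o(1).$$
By Proposition 5.1, $m(\ell)\le\varepsilon/3$ for some $\ell\le\exp(C'_\varepsilon k^{2/3})$. The second term is then at most $\varepsilon/3$ whenever $\rho_2-\rho_1\le2e^{-C_\varepsilon k^{2/3}}$, provided $C_\varepsilon$ is large enough. ∎

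## 6 Proof for one dimension

On the line, the problem reduces to a classical finite dam.

*Proof of Theorem 2.4.* Let $Y_t$ be the maximum of
$$\sum_J\big(\nu(J)-\rho|J|-2\rho\big)$$
over finite families of disjoint closed intervals in $[0,t]$, with single points allowed. Grouping the servers of $Z$ by the components of their $1$-neighbourhood shows that $|M(D_t)-\rho t-Y_t|\le2\rho$. Hence $\mathbb EY_t/t\to\Phi(\rho)-\rho$.

Let $Y_t^*$ be the same maximum over families whose last interval ends at $t$. Put $W_t=Y_t^*-Y_t+2\rho\in[0,2\rho]$. Between servers, $W$ decreases at rate $\rho$ until it reaches $0$. At a server it increases by $1/\kappa$, and any overflow above $2\rho$ is transferred to $Y$. Thus
$$W_t=\nu([0,t])-\rho t+R_t-Y_t,\qquad R_t=\rho\int_0^t\mathbf 1\{W_u=0\}\,du.$$
It follows that $\mathbb ER_t/t\to\Phi(\rho)-1$.

Let $\rho=1+y/k$ with $y\ne0$. Let $\theta$ be the nonzero root of $\kappa(e^{\theta/\kappa}-1)=\rho\theta$. Since $k=2\kappa$, we have $\theta\to y$ as $k\to\infty$. The drift of the bounded process $e^{\theta W}$ is
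$$\rho\theta\,\mathbf 1\{W=0\}-\kappa\big(e^{\theta(W+1/\kappa)}-e^{2\rho\theta}\big)\mathbf 1\{W+1/\kappa>2\rho\}.$$
Its long-run mean is zero. By the mean value theorem,
$$\Phi(\rho)-1=(\Phi(\rho)-\rho)\,e^{\theta(2\rho+\xi)}\quad\text{for some }\xi\in[0,1/\kappa].$$
Consequently
$$k\big(\Phi(1+y/k)-1\big)\longrightarrow\frac{y}{1-e^{-2y}}=\frac y2(1+\coth y).$$
The functions on the left are convex in $y$, and the limit extends smoothly to $y=0$. Their one-sided derivatives therefore converge at every $y$. The theorem follows from (3). ∎

## 7 Conclusions and future work

Under state-independent shifts, the overload of a server is decided by its immediate neighbours. Under shortest-queue routing with large fixed $k$, it becomes a collective effect. In three or more dimensions almost all servers become overloaded at one load. In the plane, the randomness of the server locations spreads this transition over a window of width $\exp(-\Theta(k^{2/3}))$.

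**Rank-based neighbourhoods.** Our theorems concern a fixed range. If customers choose among exactly $k$ nearest servers, a new server can displace an old option. Lemma 3.2(i) then no longer applies, and we have not treated this model.

**Small ranges.** For $d\ge3$ we prove the jump only for large $k$. It remains open whether the collective jump appears at a single threshold in $k$.

**The planar window.** We determine the logarithm of its width only up to constants. The leading constant, and a limiting profile like that of Theorem 2.4, remain to be found.
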